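# The Uncomputable Depth of Diagonal SSMs for State-Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

How many layers does a diagonal State-Space Model (SSM) need for a given state-tracking task? For a finite group, the answer is known to be its derived length. We prove that for general finite automata there is no computable answer. For every $k\ge4$, it is undecidable whether an automaton can be tracked by $k$ complex diagonal layers, and no algorithm approximates the least number of layers within a factor below $2$. This holds for SSMs with finitely many states, and also for continuous SSMs with decay, convolutions and triangular transitions. As a consequence, a single layer can be worth uncomputably much precision: some automata are tracked by five layers with nine bits per coordinate, and by four layers only at a precision that outgrows every computable function of their size. For finite-state SSMs with real diagonal transitions, in contrast, the problem is decidable.

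## 1 Introduction

Diagonal SSMs such as Mamba (Gu & Dao, 2024) owe their efficiency to a very simple recurrence. One layer can do little, so their expressive power comes from stacking. A theory of these models should therefore say how deep a stack a given task requires.

State-tracking is the standard setting for this question. The model reads a sequence of updates and reports the state of a finite system after each one. Reversible updates, such as swapping two variables, generate a group. Most programs also contain irreversible updates, as in

$$\texttt{x = (x + 1) \% 5;}\quad\texttt{y = 0;}\quad\texttt{assert x != y}.$$

The general task is thus to track a finite automaton (Petty et al., 2026).

For groups, the question was settled by Shakerinava et al. (2026): $k$ input-dependent complex diagonal layers suffice exactly when the derived length is at most $k$. Rochau (2026) proved the same criterion for continuous models with triangular transitions. Shakerinava et al. also suggest that their account of depth carries over to semigroups and monoids. What is missing is a criterion that can be evaluated on an arbitrary automaton, as the derived length can on a group.

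We show that no such criterion exists. From a Turing machine $T$ and an integer $m\ge1$, we construct an automaton that needs at most $m+3$ layers if $T$ accepts, and exactly $2m+3$ layers if $T$ rejects. The upper bounds use finite-state diagonal models. The lower bound holds for continuous triangular models of any width.

The construction lets a model save a layer by solving a system of linear difference equations that describes the computation of $T$. If $T$ accepts, the system has a periodic solution, which a rotation of large order can exploit. If $T$ rejects, the system has no solution. The main work is to show that every model that saves the layer contains a solution.

## 2 Background

### 2.1 SSMs

**Definition 1 (SSM).** A $k$-layer SSM over a finite alphabet $\Sigma$ has a state $h=(h^1,\dots,h^k)$ with $h^\ell\in\mathbb C^{d_\ell}$, and an initial state $h_0$. A token $\sigma$ updates each layer by

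$$h^\ell\leftarrow A^\ell h^\ell+b^\ell, \tag{1}$$

where the *gates* $A^\ell,b^\ell$ are arbitrary functions of $\sigma$ and the lower layers. We write $hw$ for the state reached from $h$ on the word $w$, and $X$ for the closure of $h_0\Sigma^*$.

Arithmetic is exact and the widths $d_\ell$ are unrestricted. We use a narrow class for constructions and a broad class for lower bounds.

**Finite diagonal SSMs.** Each $A^\ell$ is diagonal, the gates read the updated states of the lower layers, and $X$ is finite. This is the architecture of Shakerinava et al., with finite precision formalized as finiteness of the state set. One coordinate can hold a modular counter, stored as a root of unity and reset by a zero entry of $A^\ell$.

**Continuous triangular SSMs.** The set $X$ is compact, and each token acts on it continuously by (1), with upper triangular $A^\ell$. The gates may read the lower states before the update, which together with $\sigma$ determine the updated ones. Every finite diagonal SSM belongs to this class. Decay and irrational rotations are allowed.

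**Windows.** In an SSM *with windows*, the gates may read the last $D$ tokens and the last $D$ states of the lower layers, for some constant $D$. What is stored for this purpose counts as part of the state. Windows model short convolutions. With them, the broad class includes the continuous triangularizable stacks of Rochau (2026). Our SSMs have no windows unless we say so.

### 2.2 Groups, Automata, and State-Tracking

Automata are finite and deterministic.

**Definition 2 (Tracking).** An SSM *tracks* an automaton $\mathcal A$ if, for each token $\sigma$, the sets

$$\{h_0w\sigma : w\sigma\text{ leads }\mathcal A\text{ to }q\},$$

one for each state $q$, have pairwise disjoint closures.

For finite $X$, this says that some decoder recovers $q$ from the SSM's state and the current token. In general, it holds whenever a continuous decoder does so with a positive margin. The *depth* of $\mathcal A$ in a class of SSMs is the least number of layers of a tracker in that class.

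The *derived length* of a group is the least length of a subnormal series with Abelian factors. We use two known facts.

- A finite group of derived length at most $d$ has a finite diagonal SSM with $d$ layers whose state determines the running product (Shakerinava et al., 2026, construction in Theorem 2).
- No algorithm halts on every Turing machine $T$, answers yes when $T$ accepts the empty input, and answers no when $T$ halts and rejects it (Kleene, 1952). This is *recursive inseparability*.

## 3 Related Work

Merrill et al. (2024) place diagonal SSMs in $\mathsf{TC}^0$. Sarrof et al. (2024) and Grazzi et al. (2025) relate their power to the permitted eigenvalues. Karuvally et al. (2025) combine rotations with resets to obtain all solvable automata through the theorem of Krohn & Rhodes (1965). Nowak et al. (2026) describe recurrent stacks by wreath products and show how the description depends on the arithmetic. The exact depth criteria of Shakerinava et al. (2026) and Rochau (2026) concern groups.

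Several classical notions of depth for regular languages are computable. These include until-depth (Thérien & Wilke, 2001) and, by a recent preprint, dot-depth (Wu & Zhao, 2026). Wreath products of decidable classes can be undecidable (Rhodes, 1999; Auinger & Steinberg, 2003), but those examples use a factor built for the purpose. Our upper bounds need only resettable modular counters. The depth studied here differs from Krohn–Rhodes complexity, which permits arbitrary groups in a level and does not count aperiodic levels.

The closest source of ideas is the simulation of machines in solvable groups (Kharlampovich, 1981; Kharlampovich et al., 2017). In particular, Umirbaev (1995) proved that subgroup membership is undecidable in free solvable groups of derived length three. We take from this tradition the encoding of configurations as monomials (see also Umirbaev, 2015), and from Post (1947) the symmetric use of deterministic rewriting rules.

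These results do not give lower bounds for SSMs, because SSMs can forget. With resets, a few layers can detect any fixed word, however deep it lies in the derived series. Our lower bound must account for resets and decay in every layer. It must also be iterable, so that the gap grows with depth.

## 4 Theoretical Results

### 4.1 Depth Is Uncomputable

This section builds up to the following theorem.

> **Theorem 1.** There is an algorithm that takes a Turing machine $T$ and an integer $m\ge1$ and returns an automaton $\mathcal A_{T,m}$ with these properties.
>
> (a) It is tracked by a finite diagonal SSM with $2m+3$ layers in which each coordinate takes at most $300$ values.
>
> (b) If $T$ accepts, it is tracked by a finite diagonal SSM with $m+3$ layers.
>
> (c) If $T$ rejects, no continuous triangular SSM with fewer than $2m+3$ layers tracks it, even with windows.

> **Corollary 1.** Fix any class of SSMs between the finite diagonal ones and the continuous triangular ones with windows. For every $k\ge4$, it is undecidable whether an automaton has depth at most $k$. Moreover, for constants $c<2$ and $c'$, no algorithm maps each automaton of finite depth $d$ to an integer in $[d,\,cd+c']$.

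*Proof.* Either algorithm would contradict recursive inseparability. For the first, take $m=k-3$, so that $2m+3>k$. For the second, take $m$ with $c(m+3)+c'<2m+3$. ∎

Both complex numbers and unbounded precision are needed for this phenomenon in the finite-state model.

> **Theorem 2.** Given $\mathcal A$ and $k$, it is decidable whether $\mathcal A$ has a $k$-layer finite diagonal tracker with real states and gates. Given also $B$, it is decidable whether it has a complex one in which each coordinate takes at most $B$ values.

Appendix B.7 contains the proof.

> **Corollary 2.** For every computable function $F$ there is an automaton, with a transition table of some size $n$, whose finite diagonal trackers behave as follows. Five layers suffice with at most $300$ values per coordinate. Four layers also suffice, but every four-layer tracker, of any width, has a coordinate that takes more than $F(n)$ values.

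*Proof.* Otherwise, for every accepting $T$, the automaton $\mathcal A_{T,1}$ would have a four-layer tracker with at most $F(n)$ values per coordinate. Theorem 2 would then separate accepting machines from rejecting ones. ∎

### 4.2 Computations as Difference Equations

We may assume that $T$ is deterministic, has a one-way infinite tape with blank symbol $\square$, never leaves the tape, and halts only in $q_{\rm acc}$ or $q_{\rm rej}$. A *configuration* is a word $\triangleright a_1\cdots a_n\triangleleft$ in which one letter other than $\triangleright$ is paired with a state. Let $\Theta$ be the alphabet of these words. The computation starts at $w_0=\triangleright(q_0,\triangleleft)$ and follows rules $u\to v$ of three forms:

$$(q,a)\,b\to a'\,(q',b),\qquad b\,(q,a)\to(q',b)\,a',\qquad(q,\triangleleft)\to(q,\square)\,\triangleleft .$$

The first two implement right and left moves. Here $b$ is any tape letter, and in the first form it may also be $\triangleleft$. No rule shortens a configuration.

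Let the set of *cells* be $\mathbb N$ or $\mathbb Z_N$. A *lamp* is a pair $(a,p)$ of a letter $a\in\Theta$ and a cell $p$. A word $u=u_0u_1\cdots$ placed at $p$ gives the set of lamps $[u]_p=\{(u_i,p+i)\}_i$. For a function $f$ from finite sets of lamps to $\mathbb F_2$, put

$$\Delta_Yf(U)=\sum_{Z\subseteq Y}f(U\mathbin\triangle Z).$$

Then $\Delta_{Y\sqcup Y'}=\Delta_Y\Delta_{Y'}$. The system $\mathcal E_T$ consists of the identities

$$\Delta_{[w_0]_p}f=1,\qquad\Delta_{[u]_p}f+\Delta_{[v]_p}f=0,\qquad\Delta_{[(q_{\rm rej},a)]_p}f=0, \tag{2}$$

for all cells $p$, rules $u\to v$ and tape letters $a$.

> **Lemma 1.** If $T$ accepts, $\mathcal E_T$ has a solution over $\mathbb Z_N$ for some $N\ge3$. If $T$ rejects, it has no solution over $\mathbb N$.

See Appendix B.1 for the proof.

### 4.3 Codes

We build the automaton from ways of writing one bit as a word.

**Definition 3 (Code).** A *code* is a pair $K=(L_0,L_1)$ of disjoint nonempty regular languages with $L_\alpha L_\beta\subseteq L_{\alpha+\beta}$ for $\alpha,\beta\in\mathbb F_2$. Words in $L_\beta$ have *value* $\beta$, and we write $L=L_0\cup L_1$. The code is *$j$-hidden* if, in every $j$-layer continuous triangular SSM, the closures of $h_0L_0$ and $h_0L_1$ meet.

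Every code is $0$-hidden, and a $j$-hidden code is also $(j-1)$-hidden. For upper bounds, we separate checking a word from reading its value.

**Definition 4 (Monitors and meters).**

- A *monitor of height $\ell$* is an $\ell$-layer finite diagonal SSM, with a set of final states and a set of (updated state, token) pairs called *alarms*. The words that raise no alarm and end in a final state must be exactly those of $L$.
- A *meter of height $\ell$* is an $(\ell-1)$-layer finite diagonal SSM with a weight in $\mathbb F_2$ for each (updated state, token) pair. The weights along any word of $L$ must sum to its value.
- A *group meter of height $\ell$* is an automaton whose tokens act as permutations generating a group of derived length at most $\ell-1$, with a weight in $\mathbb F_2$ on each transition. The weights along any word of $L$ must sum to its value, from every starting state.

A group meter gives a meter of the same height: track its group, and recover each transition from its endpoint and token. Heights can always be increased.

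Let $K_1$ consist of the words over $\{a,b\}$ with an even number of each letter. The value of such a word is the parity of the number of pairs of positions holding an $a$ and a later $b$.

> **Lemma 2.** $K_1$ is a $1$-hidden code. It has a monitor and a group meter of height $2$, both consisting of parity bits.

For a code $K$, let $\mathcal A(K)$ be the minimal automaton of $(\langle L_0\rangle)^*$, where $\langle$ and $\rangle$ are new tokens. We add to it an *idle* token $\iota$ that fixes every state.

> **Lemma 3.** If $K$ has a monitor and a meter of height $\ell\ge2$, then adding two-valued coordinates to them gives a finite diagonal tracker for $\mathcal A(K)$ with $\ell+1$ layers. If $K$ is $j$-hidden, no continuous triangular SSM with $j+1$ layers tracks $\mathcal A(K)$, even with windows.

These lemmas are proved in Appendices B.2 and B.3.

### 4.4 A Code That Hides One More Layer

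We now combine two codes $K,K'$ into a code $G(K,K')$ that depends on $T$. Set $r=40$ and $R=100$. We first work with three kinds of *letters*: the *blank* $\circ$, the *mark* $\bullet$, and the *toggles* $(a,i)$ with $a\in\Theta$ and $|i|\le r$. Positions are numbered from $0$. A toggle $(a,i)$ at position $t$ *flips* the lamp $(a,t+i)\in\Theta\times\mathbb Z$. Informally, a mark evaluates $f$ at the current set of lit lamps.

A *piece* is one of the following words, padded on the right with blanks to length $2R$.

1. The *lone mark* $\bullet$.
2. A *cancelling piece* $\bullet w\bullet$. Here $w$ has no marks, has length at most $R-2$, and flips every lamp an even number of times. Its value is $0$.
3. An *equation piece*, one for each equation in (2) with $p=0$. Expand the left side, without cancelling terms, as $\sum_{i=1}^nf(U\mathbin\triangle Z_i)$ with $Z_1=\varnothing$. Write $n$ marks. Between the $i$th mark and the next, put one toggle for each lamp in $Z_i\mathbin\triangle Z_{i+1}$, flipping that lamp. The value is the right side of the equation.

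In the third case $n\in\{2,4,6,8\}$, and at most $8+7\cdot4=36$ letters are used, so the required offsets exist. Every piece starts with a mark and ends with $R$ blanks. Only the piece for $w_0$ has value $1$, and it is the only piece with four marks.

An *episode* is a cancelling piece, an equation piece, or a *long episode*. A long episode consists of two lone-mark pieces separated by any number of blanks, and has value $0$. A word is *legal* if it is a concatenation of blanks, toggles and episodes. This factorization is unique, since the first mark must begin the first episode. The value of a legal word is the sum of the values of its episodes.

Finally, we encode the letters. There is one *slot* for each non-blank letter. Toggle slots use $K$, and the mark slot uses $K'$. Each slot has its own copy of the relevant alphabet and its own brackets. A *frame* is a word

$$\langle_1\,v_1\,\rangle_1\ \langle_2\,v_2\,\rangle_2\cdots$$

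with one codeword in each slot, at most one of which has value $1$. The frame encodes the letter of that slot, or $\circ$ if all values are $0$. The words of value $\beta$ in $G(K,K')$ are the sequences of frames that encode legal words of value $\beta$. This is a code, and automata for its two languages can be computed from $T$, $K$ and $K'$.

> **Lemma 4.** If $K$ and $K'$ have monitors and meters of height $\ell\ge2$, then $G(K,K')$ has a monitor of height $\ell$ and a meter of height $\ell+1$. Each new coordinate takes at most $300$ values.

> **Lemma 5.** Suppose $T$ accepts and $\ell\ge3$. If $K$ and $K'$ have group meters of heights $\ell-1$ and $\ell$, then $G(K,K')$ has a group meter of height $\ell$.

> **Lemma 6.** Suppose $T$ rejects and $j\ge1$. If $K$ is $(j-1)$-hidden and $K'$ is $j$-hidden, then $G(K,K')$ is $(j+1)$-hidden.

The proofs are in Appendices B.4–B.6.

*Proof of Theorem 1.* For $m\ge1$, define

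$$K_{2m}=G(K_{2m-1},K_{2m-1}),\qquad K_{2m+1}=G(K_{2m-1},K_{2m}),\qquad\mathcal A_{T,m}=\mathcal A(K_{2m+1}).$$

By Lemmas 2 and 4, each $K_n$ has a monitor and a meter of height $n+1$, with at most $300$ values per coordinate. Lemma 3 gives (a).

Suppose $T$ accepts. Assume that $K_{2m-1}$ has a monitor and a group meter of height $m+1$, as is true for $m=1$. Lemmas 4 and 5 with $\ell=m+2$ give a monitor and a group meter of height $m+2$, first for $K_{2m}$ and then for $K_{2m+1}$. Induction and Lemma 3 give (b).

Suppose $T$ rejects. By Lemmas 2 and 6, each $K_n$ is $n$-hidden. Lemma 3 gives (c). ∎

## 5 A Four-Layer SSM for an Accepting Machine

The case $m=1$ shows where the layer is saved. Words of $K_3$ contain words of $K_2$, which contain words of $K_1$. The five-layer tracker decodes these levels one after another. The four-layer tracker uses a solution $f$ over $\mathbb Z_N$. Apart from the registers that check the input, their layers hold the following.

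| Layer | Five-layer tracker | Four-layer tracker |
|---|---|---|
| 1 | parities, frame counters | the same, and clocks modulo $N$ |
| 2 | values of $K_1$-words | lamp sets $U_2$ for $K_2$ and $U_3$ for $K_3$ |
| 3 | values of $K_2$-words | value of the $K_3$-word |
| 4 | value of the $K_3$-word | failure flag |
| 5 | failure flag | |

On each token of the innermost mark slot within the outer mark slot, layer 3 of the shallow tracker adds $f(U_3)f(U_2)$ times the weight of that token in $K_1$. Equations (2) make these contributions sum to the correct value, without waiting for any piece to be recognized. The price is a clock whose period exceeds the space used by $T$.

## 6 Discussion

The remark of Shakerinava et al. that diagonal layers can simulate cascades of Abelian groups and resets remains valid. What fails beyond groups is the ability to find the shortest cascade. A group supplies its own optimal decomposition. An automaton may be best tracked by auxiliary groups whose order has no computable bound in terms of the automaton.

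Theorem 2 ties this effect to complex transitions. Real coordinates with finitely many values offer only reflections, whereas complex coordinates offer rotations of every order.

Our results concern worst-case automata, exact arithmetic and inputs of all lengths. They do not address training, or models that exploit rounding. We leave open whether four is the least depth at which the problem is undecidable, and whether depth can be approximated within some constant factor of at least $2$.

## 7 Conclusion

The derived-length criterion has no effective extension from groups to automata. The depth that a complex diagonal SSM needs cannot be computed, or approximated within a factor below $2$, and attaining it can require uncomputably high precision. Allowing decay, convolutions or triangular transitions does not restore computability.

## A Background: Limit Words and Affine Dynamics

**Limit words.** A decaying coordinate forgets only in the limit, so we work with limits of words. Let $S$ be the Stone–Čech compactification of the discrete set $\Sigma^*$, with the product

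$$ss'=\lim_{w'\to s'}\ \lim_{w\to s}ww'.$$

We call its points *limit words*, and write $\overline L$ for the closure of a language in $S$. The following facts are standard (Hindman & Strauss, 2012, Chapters 2–4, with left and right exchanged).

- The product is associative, $s'\mapsto ss'$ is continuous, and $\overline L\;\overline{L'}\subseteq\overline{LL'}$.
- Disjoint languages have disjoint closures.
- Every nonempty closed subsemigroup $\mathcal T$ contains an idempotent $e$ such that $e\mathcal Te$ is a group.

For a code, the value therefore extends to a continuous homomorphism $\operatorname{val}:\overline L\to\mathbb F_2$. We also use that a nonempty compact subsemigroup of a Hausdorff topological group is a subgroup.

**The action.** Fix a continuous triangular SSM. Let $X_\ell$ be the projection of $X$ to the first $\ell$ layers, so that $X_0$ is a point. For $x\in X_\ell$, put $xs=\lim_{w\to s}xw$. This is continuous in $s$, so $x\overline L$ is the closure of $xL$. Since ordinary words act continuously, $x(ss')=(xs)s'$. We call $s$ a *loop at $x$* if $xs=x$.

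For a nonempty closed subsemigroup $\mathcal T$, call $o$ *$\mathcal T$-recurrent* if for every $s\in\mathcal T$ there is $s'\in\mathcal T$ with $oss'=o$. Every orbit $x\mathcal T$ contains such a point. Indeed, with $e$ as above, take $o=xe$ and $s'=e(ese)^{-1}$.

**Diagonal coefficients.** For $x\in X_\ell$, let $V(x)=\{v:(x,v)\in X_{\ell+1}\}$, a compact set. Let $W(x)$ be the complex span of the differences of its points. Each word maps $V(x)$ by an affine map with an upper triangular matrix. Along a limit word $s$, the restrictions of these matrices to $W(x)$ converge. Hence $s$ maps $V(x)$ affinely into $V(xs)$.

Let $E_i$ be the span of the first $i$ basis vectors. The linear part of $s$ sends $W(x)\cap E_i$ into $E_i$. If some $v\in W(x)\cap E_i$ has $v_i=1$, let $\kappa_i(x,s)$ be the $i$th entry of its image, which does not depend on the choice of $v$. Otherwise put $\kappa_i(x,s)=0$. These *coefficients of layer $\ell+1$* are continuous in $s$, and

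$$\kappa_i(x,ss')=\kappa_i(x,s)\,\kappa_i(xs,s'). \tag{3}$$

Since $S$ is compact, $\kappa_i(x,\cdot)$ is bounded. Taking powers shows that $|\kappa_i(x,s)|\le1$ for every loop $s$ at $x$.

> **Lemma 7.** Let $\mathcal T$ be a nonempty closed semigroup of loops at $x$. Let $I$ be the set of $i$ such that $|\kappa_i(x,s)|=1$ for all $s\in\mathcal T$. There is an idempotent $e\in\mathcal T$ with the following property. If $s,s'$ are any loops at $x$ whose coefficients on $I$ are equal and of modulus one, then $ese$ and $es'e$ agree on $V(x)$. In particular, if these coefficients are all $1$, then $ese$ agrees with $e$ on $V(x)$.

*Proof.* Consider the elements of $\mathcal T$ with $|\kappa_i|\le\frac12$ for all $i\notin I$. They exist, by taking products and powers, and they form a closed semigroup. Let $e$ be an idempotent in it. Its coefficients are $1$ on $I$ and $0$ elsewhere.

Let $C=V(x)e$, a compact set, and let $H$ be its complex affine hull. The direction vectors of $H$ are fixed by the linear part of $e$. So the last nonzero entry of each nonzero such vector has its index in $I$. Choose a basis of direction vectors for which these indices are distinct. In this basis, $ese$ and $es'e$ are triangular, with equal diagonal entries of modulus one.

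The affine maps of $H$ that send $C$ into itself and have determinant of modulus one form a compact semigroup of invertible maps, hence a compact group. The quotient of our two maps is a unipotent element of this group. The powers of a unipotent affine map are polynomial in the exponent, so they are bounded only if the map is the identity. Thus the two maps agree on $C$. Both begin with $e$, so they agree on $V(x)$. The last claim is the case $s'=e$. ∎

> **Lemma 8.** Let $K$ be $j$-hidden, and take a continuous triangular SSM with more than $j$ layers whose alphabet contains that of $K$. There are $u_0\in\overline{L_0}$ and $u_1\in\overline{L_1}$ such that $xu_0=xu_1$ and $|\kappa_i(x,u_0)|=|\kappa_i(x,u_1)|$ for all $x\in X_j$ and all $i$.

*Proof.* Given finitely many points of $X_j$, run copies of the first $j$ layers from these points in parallel. This is a $j$-layer continuous triangular SSM. So the closed set of pairs in $\overline{L_0}\times\overline{L_1}$ that agree at these points is nonempty. By compactness, some pair $(v_0,v_1)$ agrees on all of $X_j$.

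Choose an idempotent $e\in\overline L$ such that $e\overline Le$ is a group. Put $u_0=e$ and $u_1=(ev_1e)(ev_0e)^{-1}$. These have values $0$ and $1$, and they agree on $X_j$. Both $u_1$ and $u_1^{-1}$ are loops at $xu_0=xu_1$. Applying (3) to $u_1=u_0u_1$ and to $u_0=u_1u_1^{-1}$ gives the two inequalities between the moduli. ∎

## B Proofs

### B.1 Proof of Lemma 1

Suppose $T$ rejects and $f$ is a solution over $\mathbb N$. If a step $w\to w'$ applies the rule $u\to v$ at cell $p$, then $[w]_0=Y\sqcup[u]_p$ and $[w']_0=Y\sqcup[v]_p$ for some $Y$. Applying $\Delta_Y$ to the equation of this rule gives $\Delta_{[w]_0}f=\Delta_{[w']_0}f$. Hence $\Delta_{[w]_0}f=1$ throughout the computation. The last configuration contains some $(q_{\rm rej},a)$, so the same function is $0$, a contradiction.

Suppose $T$ accepts in a configuration $w_*$ of length $n$. Let $\mathcal W$ be the set of configurations from which $T$ reaches $w_*$. They all have length at most $n$, and none contains a letter $(q_{\rm rej},a)$. The set contains $w_0$. It is closed under applying rules backwards and, by determinism, forwards.

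Take $N=n+1$ and

$$f(U)=\sum_{w\in\mathcal W}\ \sum_{t\in\mathbb Z_N}\mathbf 1\big[[w]_t\subseteq U\big].$$

The operator $\Delta_Y$ sends $\mathbf 1[Z\subseteq U]$ to $\mathbf 1[Z\setminus Y\subseteq U]$ if $Y\subseteq Z$, and to $0$ otherwise. Since $|w|<N$, an inclusion $[u]_p\subseteq[w]_t$ with $|u|\le2$ means that $u$ occurs as a factor of $w$ at the corresponding place.

For a rule $u\to v$, rewriting that factor is a bijection between the terms of $\Delta_{[u]_p}f$ and those of $\Delta_{[v]_p}f$. Matched terms are equal, so the rule's equation holds. The only configuration with $w_0$ as a factor is $w_0$, so $\Delta_{[w_0]_p}f=1$. No term survives in the third equation of (2). ∎

### B.2 Proof of Lemma 2

Concatenating words $v$ and $v'$ creates $|v|_a|v'|_b$ new pairs. This number is even, so $K_1$ is a code. The two letter parities form a monitor.

For the group meter, use one bit that $a$ flips. Give $a$ weight $0$, and give $b$ the current bit as its weight. The starting bit does not affect the total, because the number of $b$'s is even.

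In a one-layer SSM, apply Lemma 7 to $\mathcal T=\overline L$ at the point $X_0$. The words $abab\in L_1$ and $baab\in L_0$ have equal coefficients by (3). Hence $h_0e(abab)e=h_0e(baab)e$, and these limit words have different values. ∎

### B.3 Proof of Lemma 3

**Upper bound.** Run the monitor and the meter in parallel. Reset both on $\langle$, and leave both unchanged on $\rangle$. In layer $\ell$, keep a bit that is cleared on $\langle$ and accumulates the meter's weights. In layer $1$, keep the parity of the number of occurrences of each bracket. With the current token, these parities detect the first violation of the bracket format.

Layer $\ell+1$ holds a flag, initially $1$. It is multiplied by $0$ on a format violation, on an alarm, and on a token $\rangle$ at which the monitor is not final or the bit is not $0$. The token $\iota$ changes nothing. The state now determines whether the input is accepted. Words reaching the same state thus have the same accepted continuations, so the state determines that of $\mathcal A(K)$.

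**Lower bound.** Take an SSM with $j+1$ layers and no windows, and take $u_0,u_1$ from Lemma 8. Put $\Lambda=(\langle L_0\rangle)^*$ and $\Lambda'=(\langle L\rangle)^*\setminus\Lambda$. Choose $s_0\in\overline\Lambda$ so that the projection $o\in X_j$ of $h_0s_0$ is $\overline\Lambda$-recurrent. Apply Lemma 7 to the loops at $o$ in $\overline\Lambda$, obtaining $e$ and $I$.

For some $z\in\overline\Lambda$, the limit word $\langle u_0\rangle z$ is such a loop. By Lemma 8, $\langle u_1\rangle z\in\overline{\Lambda'}$ is also a loop at $o$, with coefficients of modulus one on $I$. The loops in $\overline{\Lambda'}$ with this property form a closed semigroup. Let $s$ be an idempotent in it. Its coefficients on $I$ are $1$, so

$$h_0s_0ese=h_0s_0e.$$

The left side is in the closure of $h_0\Lambda'$, and the right side is in the closure of $h_0\Lambda$. Appending a fixed word of $\langle L_0\rangle$ gives a violation of Definition 2 for the token $\rangle$.

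**Removing windows.** Suppose a $k$-layer tracker has windows of length $D$. For $h\in X$, let $\rho(h)$ be the tuple whose $\ell$th entry is the state of layer $\ell$ in $h\iota^{\ell D}$. Read from $h$ any word beginning with $\iota^{kD}$. By induction on $\ell$, the gates of layer $\ell$ after step $\ell D$ are determined by that word and the first $\ell-1$ entries of $\rho(h)$.

Consequently, the update

$$\rho(h)\mapsto\rho\big(h\iota^{(k+1)D}\sigma\big)$$

is well defined and has the form (1) with triangular matrices. Also, $\rho(h)$ determines $h\iota^{(k+1)D}$. Both maps are continuous on $\rho(X)$, because $\rho$ is a continuous map on a compact set and hence a quotient map onto its image. Starting at $\rho(h_0)$, we obtain a $k$-layer tracker without windows. ∎

### B.4 Proof of Lemma 4

Call a position *free* if none of the preceding $R$ letters is a mark, treating positions before the start as blanks. A word of letters is legal exactly when the following conditions hold.

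1. Every mark at a free position begins a piece.
2. Every free position preceded by an odd number of marks holds a blank or begins a lone-mark piece.
3. The total number of marks is even.

Indeed, condition 1 says that the word factors into pieces, blanks and toggles. Every factor then begins at a free position, and all other free positions hold blanks. All pieces except the lone mark have an even number of marks. Conditions 2 and 3 therefore say that the lone marks pair up into long episodes.

For each slot, run a copy of its monitor and its meter. These copies move only on that slot's tokens, and its opening bracket resets them.

In layer $1$, add the parity of each bracket and a frame counter modulo $3R=300$, advanced by $\langle_1$. The parities determine which bracket is due next, and so detect the first token that is out of order.

In layer $\ell$, add one bit for each slot and each residue modulo $3R$. During a frame with that residue, the bit is cleared by the slot's opening bracket and then accumulates the weights of its meter. One further bit accumulates the weights of the mark slot and is never cleared.

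Raise an alarm on a token out of order, on an alarm of a slot monitor, and on a closing bracket whose slot monitor is not final. Also raise one at the end of a frame with more than one slot of value $1$.

In the absence of these alarms, the state at the end of a frame determines the last $3R$ letters and the parity of the number of marks. Check conditions 1 and 2 for the oldest of the last $2R$ positions, and raise an alarm if either fails. A state is final if no frame is in progress, condition 3 holds, and conditions 1 and 2 hold at the last $2R-1$ positions. This is a monitor of height $\ell$.

The same SSM is a meter of height $\ell+1$. Give weight $1$ to the end of a frame exactly when the checked position is free and begins the piece for $w_0$. All other weights are $0$. ∎

### B.5 Proof of Lemma 5

Let $f$ solve $\mathcal E_T$ over $\mathbb Z_N$. We build a permutation automaton in three stages.

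1. Take one copy of the group meter of $K$ for each toggle slot, moved only by that slot's tokens. Add a clock $t\in\mathbb Z_N$, advanced by the last bracket of a frame. The group has derived length at most $\max(\ell-2,1)=\ell-2$.
2. Add a set $U\subseteq\Theta\times\mathbb Z_N$. A transition of weight $1$ in slot $(a,i)$ flips the lamp $(a,t+i)$. Elements that act trivially on the first stage only translate $U$, by amounts depending on the first-stage state, so they commute. The derived length is now at most $\ell-1$.
3. In parallel, add the group meter of $K'$ for the mark slot. The derived length remains at most $\ell-1$.

A transition in the mark slot receives its weight in $K'$ multiplied by $f(U)$. All other transitions receive weight $0$.

From any state, a toggle frame flips the intended lamp, and other frames leave $U$ unchanged. A mark frame has total weight $f(U)$, and other frames have total weight $0$. A cancelling piece or long episode thus has weight $f(U)+f(U)=0$. An equation piece begun at clock value $t$ has as its weight the left side of its equation at cell $t$, which equals its value. ∎

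### B.6 Proof of Lemma 6

Write $G(K,K')=(L_0,L_1)$. Suppose some $(j+1)$-layer continuous triangular SSM has

$$h_0\overline{L_0}\cap h_0\overline{L_1}=\varnothing. \tag{4}$$

We extract a solution of $\mathcal E_T$ over $\mathbb N$, contradicting Lemma 1.

Apply Lemma 8 in each slot, at level $j-1$ for toggles and at level $j$ for the mark. Filling frames with the resulting limit words represents each letter by one limit word, which we denote by the same symbol. By (3), these have two properties.

- **(P1)** The blank and all toggles act alike on $X_{j-1}$. At each point of $X_{j-1}$, their coefficients in layer $j$ have the same moduli.
- **(P2)** The mark and the blank act alike on $X_j$.

Let $\mathcal Q$ be the closure of the set of all encodings of mark-free words. Let $\mathcal B$ be the closure of the set of all encodings of words of blanks. Both are closed semigroups, and $\mathcal B\subseteq\mathcal Q\subseteq\overline{L_0}$.

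**Step 1: layer $j+1$ assigns a sign to each mark.** Choose $s_0\in\mathcal Q$ so that the projection $o\in X_j$ of $h_0s_0$ is $\mathcal Q$-recurrent. Let $\mathcal T$ be the set of loops at $o$ in $\overline L$. Lemma 7, applied to layer $j+1$, gives $e$ and $I$. Write $\gamma(h,s)=(\kappa_i(h,s))_{i\in I}$ for $h\in X_j$.

The pairs $(\gamma(o,s),\operatorname{val}s)$ with $s\in\mathcal T$ form a compact subsemigroup of the product of a torus and $\mathbb F_2$, and hence a group. If $\gamma(o,s)=\mathbf 1$, then $h_0s_0ese=h_0s_0e$, so $\operatorname{val}s=0$ by (4). Therefore

$$\gamma(o,s)\mapsto(-1)^{\operatorname{val}s}$$

is a well-defined group homomorphism. Since $\mathbb C^\times$ is divisible, it extends to a homomorphism $\chi:(\mathbb C^\times)^I\to\mathbb C^\times$. We do not need $\chi$ to be continuous.

Let $h=oq$ with $q\in\mathcal Q$, and let $E$ be an episode of value $\beta$. In a long episode, we allow any element of $\mathcal B$ between the two pieces. Let $E^\circ\in\mathcal Q$ be $E$ with its marks replaced by blanks. By recurrence and (P2), there is $q'\in\mathcal Q$ such that both $qEq'$ and $qE^\circ q'$ lie in $\mathcal T$. Their values are $\beta$ and $0$.

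By (3), all factors of these two loops have nonzero coefficients on $I$. We may therefore define, for $h\in o\mathcal Q$,

$$\varphi(h)=\chi\big(\gamma(h,\bullet)/\gamma(h,\circ)\big).$$

Dividing the coefficients of the two loops gives

$$\prod_{i}\varphi(h_i)=(-1)^\beta, \tag{5}$$

where $h_i\in X_j$ is the state just before the $i$th mark when $E$ is read from $h$.

The pieces $\bullet\bullet$ and $\bullet{\circ}\bullet$ give $\varphi(h)\varphi(h{\circ})=1$ and $\varphi(h)\varphi(h{\circ}{\circ})=1$. Using the first identity also at $h{\circ}$ shows that $\varphi(h)^2=1$. Cancelling pieces $\bullet w\bullet$ and long episodes now give, for all $h\in o\mathcal Q$,

$$\varphi(h{\circ}w)=\varphi(h),\qquad\varphi(hz)=\varphi(h)\quad\text{for }z\in{\circ}^{2R}\mathcal B. \tag{6}$$

**Step 2: the sign depends only on a commutative quantity.** Choose $z_0\in\mathcal B$ so that the projection $x\in X_{j-1}$ of $oz_0$ is $\mathcal B$-recurrent. Let $\mathcal T'$ be the set of loops at $x$ in $\mathcal B$. Lemma 7, now applied to layer $j$, gives an idempotent $e'$ and an index set $J$. Write $\delta(y,s)$ for the vector of coefficients of layer $j$ on $J$. Put $h_*=oz_0e'\in o\mathcal Q$.

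Let $s$ be a finite product of toggles and elements of $\mathcal B$, with a given factorization. Let $s^\circ\in\mathcal B$ be obtained by replacing each toggle by a blank. By (P1), $xs=xs^\circ$.

By recurrence, there is $z\in{\circ}^{2R}\mathcal B$ with $s^\circ z\in\mathcal T'$. The set $\delta(x,\mathcal T')$ is a compact subsemigroup of a torus, hence a group. Extending $z$ by a suitable element of $\mathcal T'$, we may assume $\delta(x,s^\circ z)=\mathbf 1$. In particular, $\delta(x,s^\circ)$ has no zero entry. Define

$$\theta(s)=\delta(x,s)/\delta(x,s^\circ).$$

Its entries have modulus one by (P1). Moreover, $sz$ is a loop at $x$ with $\delta(x,sz)=\theta(s)$. Since $h_*e'=h_*$, equation (6) gives

$$\varphi(h_*s)=\varphi\big(h_*\,e'(sz)e'\big).$$

By Lemma 7, the right side depends only on $\theta(s)$. So there is a function $\Phi$ with values $\pm1$ such that $\varphi(h_*s)=\Phi(\theta(s))$ for all such $s$.

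For a blank or toggle $d$ and a time $t\ge0$, put

$$g_{d,t}=\delta(x{\circ}^t,d)/\delta(x{\circ}^t,\circ).$$

Let $\Gamma$ be the commutative monoid generated by these vectors. Each generator equals $\theta({\circ}^td\,z)$, where $z\in\mathcal B$ returns to $x$. Concatenating these loops, every $g\in\Gamma$ equals $\theta(s_g)$ for some loop $s_g$ at $x$ of the above form. For every mark-free word $d_0\cdots d_{n-1}$, we obtain

$$\varphi\big(h_*s_g{\circ}^t\,d_0\cdots d_{n-1}\big)=\Phi\Big(g\prod_{i<n}g_{d_i,t+i}\Big). \tag{7}$$

**Step 3: recovering the lamps.** Write $g\sim g'$ if $\Phi(gy)=\Phi(g'y)$ for all $y\in\Gamma$. This is a congruence on $\Gamma$. Fix a lamp $(a,p)$ with $p>r$. The different ways of flipping it correspond to the elements

$$y_i=g_{(a,i),\,p-i},\qquad|i|\le r.$$

For $i>i'$, the word $w=(a,i)\,{\circ}^{\,i-i'-1}\,(a,i')$ flips one lamp twice. Its length is at most $2r+1\le R-2$, so it defines a cancelling piece. Apply (6) at $h=h_*s_g{\circ}^{\,p-i-1}$, and evaluate both sides with (7). As $g$ is arbitrary, we get $y_iy_{i'}\sim1$.

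For three distinct indices, it follows that $y_i\sim y_iy_{i'}y_{i''}\sim y_{i''}$. So all the $y_i$ are equivalent, and their squares are equivalent to $1$. Thus, for toggles acting on cells $p>r$, the value of $\Phi$ depends only on which lamps are flipped an odd number of times. Define $f$ on finite sets of such lamps by

$$(-1)^{f(U)}=\Phi(g_U),\qquad g_U=\prod_{(a,p)\in U}g_{(a,0),p}.$$

Finally, read an equation piece from $h_*s_{g_U}{\circ}^p$, where $p>r$. By (P2), its marks act on $X_j$ as blanks. By (7), the sign at its $i$th mark is $(-1)^{f(U\triangle(Z_i+p))}$, where $Z_i+p$ is $Z_i$ shifted by $p$ cells. Equation (5) then says that $f$ satisfies the corresponding equation of (2) at cell $p$ and argument $U$.

This holds for every equation, every $U$ and every $p>r$. Renumbering the cells gives a solution over $\mathbb N$. ∎

### B.7 Proof of Theorem 2

We first bound the number of states independently of the widths. This is a local finiteness argument of the kind used by Thérien & Wilke (2001). Let $P=X_\ell\times\Sigma$ be the set of transitions of the first $\ell$ layers, and consider one coordinate of layer $\ell+1$.

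**At most $B$ values.** After its values are renamed, the coordinate is described by an initial value and a table $P\times[B]\to[B]$. Coordinates with the same description determine each other. Hence

$$|X_{\ell+1}|\le|X_\ell|\cdot B^{B^{B|P|+1}}.$$

**Real gates.** Let $Z\subseteq P$ be the set of transitions on which the coordinate's multiplier is zero. Over each lower state, the coordinate takes a finite set of values. Inside a strongly connected component of $P\setminus Z$, the transitions map these sets injectively, and therefore bijectively. An affine bijection between two finite subsets of $\mathbb R$ is determined by whether it preserves or reverses order. So the effect of a path inside a component depends only on its endpoints and the parities of its transition counts.

A path avoiding $Z$ uses each transition between components at most once. The parities reveal which of these were used, and their order is forced. The coordinate's value is thus determined by three things: the current lower state, the last transition in $Z$ (if any), and the parities of the transition counts since then. Recording these data for every $Z$ gives

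$$|X_{\ell+1}|\le|X_\ell|\cdot\big((|P|+1)2^{|P|}\big)^{2^{|P|}}.$$

**The algorithm.** In both cases, $|X|\le n$ for a computable $n$. At most $n$ coordinates of a layer suffice to distinguish its states, so the others may be deleted.

Enumerate the automata with at most $n$ states, all reachable, whose state and last token determine the state of $\mathcal A$. For each one, ask for distinct labels in $(\mathbb C^n)^k$ on its states and diagonal gate values on its transitions that satisfy (1). Require the gates of a layer to coincide whenever the token and the updated lower labels coincide. Impose also the restriction to real numbers, or to $B$ values per coordinate. This is a first-order sentence over the reals, so its truth is decidable (Tarski, 1951). ∎
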